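# Tight Oracle Complexity of PL-Strongly-Concave Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic min-max problems that are $\ell$-smooth, $\mu_y$-strongly concave in the max variable, and whose primal function satisfies the $\mu$-Polyak–Łojasiewicz (PL) condition. Guo, Yan, Yuan and Yang (2023) reach an $\epsilon$ objective gap with $\widetilde O(\ell^4/(\mu^2\mu_y^3\epsilon))$ stochastic gradients. We show that the optimal complexity is

$$\Theta\Big(\frac{\ell}{\mu}\sqrt{\frac{\ell}{\mu_y}}\,\log\frac{\Delta}{\epsilon}+\frac{\ell^2\sigma^2}{\mu^2\mu_y\,\epsilon}\Big),$$

where $\Delta$ is the initial error and $\sigma^2$ is the variance. The bounds match up to absolute constants, and the lower bound covers all randomized algorithms. We also determine how each term depends on the weak convexity of the objective and the smoothness of the primal function, and we improve the rate for the duality gap. The main algorithmic tool is a stochastic solver for strongly-convex strongly-concave problems with no extra logarithmic factor.

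## 1 Introduction

Deep AUC maximization and distributionally robust learning lead to **non-convex strongly-concave (NCSC)** problems

$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}f(x,y),$$

where $\mathcal Y$ is closed and convex and $f$ is accessed through stochastic gradients. Global guarantees become possible when $P(x)=\max_{y\in\mathcal Y}f(x,y)$ satisfies a PL condition.

Suppose that $P$ is $L$-smooth and $f(\cdot,y)$ is $\rho$-weakly convex. The main theorem of Guo et al. (2023) reaches objective gap $\epsilon$ from initial duality gap $\epsilon_0$ with

$$\widetilde O\Big(\frac{\ell(L+\rho)\epsilon_0}{\mu\min\{\rho,\mu_y\}\epsilon}+\frac{(L+\rho)^2\sigma^2}{\mu^2\min\{\rho,\mu_y\}\epsilon}\Big)\tag{1}$$

oracle calls. Here $L$ can be as large as $\ell+\ell^2/\mu_y$. We ask for the best possible bound under the same assumptions. Put $\nu=\min\{L,\rho\}$, $\bar L=\min\{L,\ell\}$, and

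$$N_0=\frac{\sqrt{\nu\bar L}}{\mu}\sqrt{\frac{\ell}{\mu_y}}\,\log\frac{2\rho}{\nu}\,\log\frac{2\Delta}{\epsilon},\qquad N_\sigma=\frac{\nu\sigma^2}{\mu^2\epsilon}\Big(1+\frac{\rho}{\mu_y}\Big).$$

The paper makes three contributions.

- **Algorithms.** We give a proximal stage method whose center moves by an over-relaxed step. Its subproblem solver removes the logarithmic loss left open by Lan and Li (2023) for stochastic strongly-convex strongly-concave (SCSC) problems.
- **Improvements.** The first term of (1) becomes logarithmic in $1/\epsilon$. In the second, $(L+\rho)^2$ becomes $\rho\min\{L,\rho\}$ and all logarithms disappear. The initial duality gap may be infinite.
- **Lower bounds.** Every randomized algorithm needs $\Omega(N_0+N_\sigma)$ calls. For all values of $L$ and $\rho$ covered by this bound, $N_0$ is the exact order of the noiseless complexity, including the factor $\log(2\rho/\nu)$, and $N_\sigma$ is the exact order of the noise term. Our method attains their sum when $L\ge\ell$ or $L\le\max\{\rho,\mu_y\}$.

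**Table 1.** Complexities when $\rho=\ell$ and $L=\ell+\ell^2/\mu_y$. The last column assumes that $f(\cdot,y)$ is $\mu_x$-PL with $\mu_x\le\mu$.

| | Objective gap: noiseless term | Objective gap: noise term | Duality gap: noise term |
|---|---|---|---|
| Guo et al. (2023) | $\widetilde O\big(\frac{\ell^3\epsilon_0}{\mu\mu_y^2\epsilon}\big)$ | $\widetilde O\big(\frac{\ell^4\sigma^2}{\mu^2\mu_y^3\epsilon}\big)$ | $\widetilde O\big(\frac{\ell^5\sigma^2}{\mu^2\mu_x\mu_y^3\epsilon}\big)$ |
| Theorem 1, Corollary 3 | $O\big(\frac{\ell^{3/2}}{\mu\sqrt{\mu_y}}\log\frac{2\Delta}\epsilon\big)$ | $O\big(\frac{\ell^2\sigma^2}{\mu^2\mu_y\epsilon}\big)$ | $O\big(\frac{\ell^2\sigma^2}{\mu\mu_x\mu_y\epsilon}\big)$ |
| Theorem 4 | $\Omega\big(\frac{\ell^{3/2}}{\mu\sqrt{\mu_y}}\log\frac{2\Delta}\epsilon\big)$ | $\Omega\big(\frac{\ell^2\sigma^2}{\mu^2\mu_y\epsilon}\big)$ | not addressed |

## 2 Related Work

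### 2.1 Non-Convex Min-Max Optimization

Most NCSC results concern $\varepsilon$-stationary points. Write $\kappa=\ell/\mu_y$. The noiseless complexity scales as $\sqrt\kappa\,\varepsilon^{-2}$ (Lin et al., 2020; Li et al., 2021; Zhang et al., 2021). SAPD+ attains $O(\kappa\varepsilon^{-4})$ with noise (Zhang et al., 2022). Zhou (2026) and Zhang, Wu and Yang (2026) match this rate for zero-respecting algorithms. Wu et al. (2026) treat all randomized algorithms, with upper and lower bounds that differ by the tenth power of a logarithm.

For SCSC problems, Kovalev and Gasnikov (2022) give an optimal noiseless method. The accelerated stochastic solvers of Lan and Li (2023) and Wu et al. (2026) lose logarithmic factors.

These solvers are the closest work to our upper bound. Running them inside a proximal loop is a natural route to the polynomial factors in Table 1, and we do not regard those upper-bound exponents alone as new. Our contributions are the removal of the logarithmic losses, the sharp dependence on $L$ and $\rho$, and the matching lower bound on the PL class.

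### 2.2 PL Minimization and PL Games

For PL minimization, Yue et al. (2023) prove that gradient descent is optimal among deterministic first-order methods. Masiha et al. (2026) obtain the lower bound $\Omega(L\sigma^2/(\mu^2\epsilon))$. Ou and Wang (2026) prove both the noiseless and the stochastic lower bound for randomized algorithms.

For games with a PL condition on both sides, Yang et al. (2020) obtain $O(\ell^5\sigma^2/(\mu^2\mu_y^4\epsilon))$. Chen et al. (2022) obtain $\widetilde O(\ell^2/(\mu_x\mu_y))$ with exact gradients. Neither work requires strong concavity. We know of no earlier matching bounds for PL-strongly-concave problems.

## 3 Preliminaries

Write $z=(x,y)$. A function is $\lambda$-smooth if its gradient is $\lambda$-Lipschitz. We use the assumptions under which (1) was proved.

**Assumption 1.** $f$ is $\ell$-smooth, $f(x,\cdot)$ is $\mu_y$-strongly concave, and $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex.

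**Assumption 2.** $P$ is $L$-smooth, attains its minimum $P_*$, and satisfies $\|\nabla P(x)\|^2\ge2\mu(P(x)-P_*)$.

**Assumption 3.** Each oracle call uses a fresh sample and returns unbiased estimates of $\nabla_xf$ and $\nabla_yf$, each with variance at most $\sigma^2$.

**Remark.** We take $\rho,\mu_y\le\ell$ and $\mu\le\nu$. The last condition can always be arranged by increasing $\rho$ or decreasing $\mu$.

We measure error by

$$\mathcal E(x,y)=[P(x)-P_*]+[P(x)-f(x,y)].$$

Each bracket is at most the duality gap $\mathrm{Gap}(x,y)=P(x)-\inf_{x'}f(x',y)$. Thus $\mathcal E(z_0)\le2\epsilon_0$, and $\mathcal E$ is always finite.

If $g\ge0$ is $\lambda$-smooth on a Euclidean space, then $\|\nabla g\|^2\le2\lambda g$. Consequently

$$g(v')\le2g(v)+\lambda\|v'-v\|^2.\tag{2}$$

The symbols $O,\Omega,\Theta$ hide only absolute constants.

## 4 Algorithms and Objective Gap Convergence

Let $f_c(x,y)=f(x,y)+\rho\|x-c\|^2$. This function is $3\ell$-smooth, $\rho$-strongly convex in $x$, and $\mu_y$-strongly concave in $y$.

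Algorithm 1 follows the proximal stage framework used by Guo et al. (2023). When $L<\rho$, it moves the center beyond the last solution.

> **Algorithm 1: Over-Relaxed Proximal Stage Method**
>
> Input: $z_0$, $\Delta\ge\mathcal E(z_0)$, $\epsilon\in(0,\Delta]$.
>
> Set $\omega=\rho/\nu$, $\gamma=\mu/(16\nu)$, $K=1+\lceil\gamma^{-1}\log(2\Delta/\epsilon)\rceil$, $c_1=x_0$, and $\epsilon_k=\epsilon(1-\gamma)^{k-K}$ for $k\ge1$.
>
> For $k=1,\dots,K$:
> 1. $z_k=\mathcal A(f_{c_k},z_{k-1},\theta,\delta_k)$, with $\theta=1/(256\omega^2)$ and $\delta_k=\gamma\epsilon_k/(8\omega)$.
> 2. $c_{k+1}=c_k+\omega(x_k-c_k)$.
>
> Return $z_K$.

We describe $\mathcal A$ for a problem $\min_{u\in\mathcal U}\max_{v\in\mathcal V}h(u,v)$ on closed convex sets. Assume that $h$ is $\Lambda$-smooth, $a$-strongly convex in $u$, and $b$-strongly concave in $v$, with $a,b\le\Lambda$. Its oracle satisfies Assumption 3. Write $z_*$ for its saddle point, $\mathrm{Gap}_h$ for its duality gap, and $|z|^2=a\|u\|^2+b\|v\|^2$.

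Negating $h$ and exchanging the players preserves the gap and the norm. There are two options.

- **Option I** orders the players so that $a\ge b$.
- **Option II** requires that $\mathcal V$ be the whole space and that $\Phi(v)=\min_uh(u,v)$ be $\hat L$-smooth. We apply it to $-f_c$ with $u=y$, $v=x$, and $\hat L=L+2\rho$.

> **Algorithm 2: One Pass from $(u_0,v_0)$ with Tolerance $\delta$**
>
> Option I: set $\eta=1/(2\Lambda)$, $T=\lceil128\Lambda/a\rceil$, $\lambda=1/(\eta T)$. Option II: set $\lambda=8\hat L$.
>
> Set $R=1+\lceil12\sqrt{\lambda/b}\rceil$, $s=\delta/(2R)$, $A_r=r(r+1)/2$, $\tau_r=2/(r+1)$, $\bar v_0=v_0$.
>
> For $r=1,\dots,R$, let $\phi_r(u,v)=h(u,(1-\tau_r)\bar v_{r-1}+\tau_rv)$ and do the following.
>
> - *Option I.* Let $\widetilde F_r$ estimate $F_r=(\nabla_u\phi_r,-\nabla_v\phi_r)$ using fresh batches of size $B=1+\lfloor7\eta\sigma^2/s\rfloor$. Put $\|(u,v)\|_r^2=\|u\|^2+\frac2{A_r}\|v\|^2$ and $\Pi_w(g)=\arg\min_{w'\in\mathcal U\times\mathcal V}\langle g,w'\rangle+\frac12\|w'-w\|_r^2$. From $w_0=(u_{r-1},v_{r-1})$, iterate
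> $$w_t'=\Pi_{w_t}(\eta\widetilde F_r(w_t)),\qquad w_{t+1}=\Pi_{w_t}(\eta\widetilde F_r(w_t')),\qquad 0\le t<T.$$
> Let $(u_r,\tilde v_r)$ be the mean of the $w_t'$, and let $v_r$ be the $v$-part of $w_T$.
> - *Option II.* Put $\underline v=(1-\tau_r)\bar v_{r-1}+\tau_rv_{r-1}$. Obtain $u_r$ by accelerated SGD on $h(\cdot,\underline v)$ from $u_{r-1}$, as specified in Appendix A. Let $G$ estimate $\nabla_vh(u_r,\underline v)$ from $1+\lfloor2\sigma^2/(\lambda s)\rfloor$ fresh samples. Set $\tilde v_r=v_r=v_{r-1}+rG/(2\lambda)$.
> - In both options, set $\bar v_r=(1-\tau_r)\bar v_{r-1}+\tau_r\tilde v_r$.
>
> Return $(\bar u,\bar v_R)$, where $\bar u=\sum_rru_r/A_R$.

The solver $\mathcal A(h,z_0,\theta,\delta)$ runs $J=\lceil\log_8(1/\theta)\rceil$ passes. Pass $j$ starts from the previous output and has tolerance $2^{J-j-1}\delta$.

### 4.1 Main Result

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies $\mathbb E\,\mathcal E(z_K)\le\epsilon$. With Option I, the number of oracle calls is*

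$$O\Big(\frac\nu\mu\frac{\ell}{\sqrt{\rho\mu_y}}\log\frac{2\rho}\nu\log\frac{2\Delta}\epsilon+N_\sigma\Big).$$

*With Option II, it is*

$$O\Big(\frac{\sqrt{\nu L}}\mu\sqrt{\frac\ell{\mu_y}}\log\frac{2\rho}\nu\log\frac{2\Delta}\epsilon+\frac{\nu\sigma^2}{\mu^2\epsilon}\Big(1+\frac{L+\rho}{\mu_y}\Big)\Big).$$

**Remark.** In the setting of Table 1, the noise term improves on (1) by a factor $(\ell/\mu_y)^2$, in addition to the logarithms. Guo et al. also bound the duality gap of the proximal function centered at the output. Appendix B shows that this quantity is $O(\epsilon)$ in expectation here as well.

### 4.2 Convergence of One Stage

**Theorem 2.** *For $0<\theta\le1/2$ and $\delta>0$, the output $z^+$ of $\mathcal A(h,z_0,\theta,\delta)$ satisfies*

$$\mathbb E\,\mathrm{Gap}_h(z^+)\le\theta|z_0-z_*|^2+\delta.$$

*The numbers of oracle calls for Options I and II are, respectively,*

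$$O\Big(\frac\Lambda{\sqrt{ab}}\log\frac1\theta+\frac{\sigma^2}{\min\{a,b\}\delta}\Big),\qquad O\Big(\sqrt{\frac{\Lambda\hat L}{ab}}\log\frac1\theta+\frac{\sigma^2}{b\delta}\Big(1+\frac{\hat L}a\Big)\Big).$$

Accelerating one player around an inner solver is a known design (Thekumparampil et al., 2019; Lan and Li, 2023). The usual logarithm comes from solving every inner problem to high accuracy. We avoid it by comparing round $r$ with the *next* iterate $u_{r+1}$. The function values then telescope, and strong convexity absorbs the inner errors.

## 5 Duality Gap Convergence

**Assumption 4.** For every $y\in\mathcal Y$, the function $f(\cdot,y)$ satisfies the $\mu_x$-PL condition.

**Corollary 3.** *Suppose Assumptions 1–4 hold. Continue Algorithm 1 through stage $K+n-1$, where $n=\lceil1/\gamma\rceil$, and draw $k$ uniformly from $\{K,\dots,K+n-1\}$. Then*

$$\mathbb E\,\mathrm{Gap}(z_k)\le(1+\mu/\mu_x)\epsilon,$$

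*and the oracle bounds of Theorem 1 still hold.*

**Remark.** With Option I, the noise term for an $\epsilon$ duality gap is therefore $O((1+\mu/\mu_x)N_\sigma)$. The conversion factor in Guo et al. (2023) is $1+\rho/\mu_x$. Ours is constant when $\mu=\mu_x$.

## 6 Lower Bounds

A randomized algorithm may choose each query, and its output, as any measurable function of its random seed and the previous answers.

**Theorem 4.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $\rho\le\ell$, $\nu\ge C_0\mu$, $\ell\ge C_0\mu_y$, and $\Delta\ge C_0\epsilon$. For every randomized algorithm making at most $c_0(N_0+N_\sigma)$ calls, there is a finite-dimensional unconstrained problem satisfying Assumptions 1–3 and $\mathcal E(0,0)\le\Delta$ on which the output $\hat x$ has $\mathbb E[P(\hat x)-P_*]\ge2\epsilon$.*

The proof starts from a PL chain with about $\nu/\mu$ links per halving of the gap. To obtain $N_0$, we route each link through a long path of primal and dual variables. The path may attenuate its signal by a factor $2\rho/\nu$, which explains the extra logarithm. To obtain $N_\sigma$, we reveal each link with small probability.

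**Corollary 5.** *In the range of Theorem 4, the optimal complexity is $\Theta(N_0+N_\sigma)$ in each of the following cases:*

1. *$L\ge\ell$;*
2. *$L\le\max\{\rho,\mu_y\}$;*
3. *$\sigma=0$;*
4. *$\sigma>0$ and $\epsilon$ is small enough that $N_\sigma$ dominates the bound for Option I.*

*Proof.* Use Option I in cases 1 and 4, and Option II in case 2. In case 3, use Option I if $L\ge\ell$ and Option II otherwise. ∎

Case 1 with $\rho=\ell$ gives the formula in the abstract.

## 7 Conclusion

We have determined the noiseless complexity and the noise term of PL-strongly-concave optimization up to absolute constants. Two questions remain. First, we do not know whether both terms can be attained together at every accuracy when $\max\{\rho,\mu_y\}\ll L\ll\ell$. Second, Theorem 4 concerns the class given by Assumptions 1–3 and $\mathcal E(z_0)\le\Delta$. We do not claim optimality on the smaller classes with Assumption 4 or with a bounded initial duality gap.

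## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- L. Chen, B. Yao, L. Luo (2022). Faster stochastic algorithms for minimax optimization under Polyak–Łojasiewicz conditions. *NeurIPS*; arXiv:2307.15868.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS.*
- O. Devolder, F. Glineur, Y. Nesterov (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*
- S. Ghadimi, G. Lan (2012). Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM J. Optim.*
- Z. Guo, Y. Yan, Z. Yuan, T. Yang (2023). Fast objective & duality gap convergence for non-convex strongly-concave min-max problems with PL condition. *JMLR*; arXiv:2006.06889.
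- D. Kovalev, A. Gasnikov (2022). The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. arXiv:2205.05653.
- G. Lan, Y. Li (2023). A novel catalyst scheme for stochastic minimax optimization. arXiv:2311.02814.
- H. Li, Y. Tian, J. Zhang, A. Jadbabaie (2021). Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS.*
- T. Lin, C. Jin, M. Jordan (2020). Near-optimal algorithms for minimax optimization. *COLT.*
- S. Masiha, N. Kiyavash, P. Thiran (2026). Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.
- A. Nemirovski (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*
- W. Ou, X. Wang (2026). Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990.
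- Y. Ouyang, Y. Xu (2021). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*
- K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh (2019). Efficient algorithms for smooth minimax optimization. *NeurIPS.*
- W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin (2026). Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.
- J. Yang, N. Kiyavash, N. He (2020). Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS.*
- P. Yue, C. Fang, Z. Lin (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551.
- S. Zhang, Q. Wu, J. Yang (2026). Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.
- S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He (2021). The complexity of nonconvex-strongly-concave minimax optimization. *UAI.*
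- X. Zhang, N. S. Aybat, M. Gürbüzbalaban (2022). SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. arXiv:2205.15084.
- Q. Zhou (2026). Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

## Appendix A. One Stage Analysis

For $z=(u,v)$, let $\hat z=(\hat u(v),\hat v(u))$ be the pair of best responses. Strong concavity and strong convexity give

$$h(u,\hat v(u))-h(z_*)\ge\tfrac a2\|u-u_*\|^2+\tfrac b2\|\hat v(u)-v_*\|^2.\tag{3}$$

Adding the symmetric inequality yields

$$|z-z_*|^2+|\hat z-z_*|^2\le2\,\mathrm{Gap}_h(z).\tag{4}$$

Option II uses the following result of Ghadimi and Lan (2012). Consider a convex $\Lambda$-smooth function on a closed convex set, with minimizer $\hat u$ and gradient variance $\varsigma^2$. After $t$ steps from $u^0$ with step parameter $2\Lambda$, their AC-SA method has expected error $O(\Lambda\|u^0-\hat u\|^2/t^2+t\varsigma^2/\Lambda)$.

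Take $t=\Theta(\sqrt{\Lambda/a})$ and batches of size $\Theta(1+t\sigma^2/(\Lambda s))$. Then $O(\sqrt{\Lambda/a}+\sigma^2/(as))$ calls ensure that $e_r=h(u_r,\underline v)-\Phi(\underline v)$ satisfies

$$\mathbb E\,Y_r\le s/16,\qquad Y_r:=e_r-\tfrac a{512}\|u_{r-1}-\hat u(\underline v)\|^2.\tag{5}$$

**Lemma 6.** *Let $d_r=\|u_r-u_{r-1}\|$. In either option, round $r$ determines random quantities $\zeta_r,X_r$ such that, simultaneously for all feasible $(u,v)$,*

$$\begin{aligned}\phi_r(u_r,v)-h(u,\bar v_r)\le{}&\tfrac a{32}d_r^2-\tfrac a4\|u-u_r\|^2+\tfrac\lambda{A_r}\big(\|v-v_{r-1}\|^2-\|v-v_r\|^2\big)\\&+\tau_r\langle\zeta_r,v-v_0\rangle+X_r.\end{aligned}\tag{6}$$

*The vector $\zeta_r$ has mean zero given the earlier rounds, $\mathbb E\|\zeta_r\|^2\le\lambda s$, and $\mathbb EX_r\le s$.*

*Proof for Option I.* Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_r$. Since $\tau_r^2\le2/A_r$, the map $F_r$ is $\Lambda$-Lipschitz between these norms. The errors $\varepsilon_t=(F_r-\widetilde F_r)(w_t)$ and $\varepsilon_t'=(F_r-\widetilde F_r)(w_t')$ have mean squared dual norm at most $2\sigma^2/B$.

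The extragradient inequality (Nemirovski, 2004, Lemma 3.1) states that $w'=\Pi_{\bar w}(g)$ and $w^+=\Pi_{\bar w}(g')$ satisfy, for all feasible $w$,

$$2\langle g',w'-w\rangle\le\|w-\bar w\|_r^2-\|w-w^+\|_r^2+\|g-g'\|_*^2-\|w'-\bar w\|_r^2.$$

Because $3\eta^2\Lambda^2\le1$, it follows that

$$\langle F_r(w_t'),w_t'-w\rangle\le\frac{\|w-w_t\|_r^2-\|w-w_{t+1}\|_r^2}{2\eta}+\frac{3\eta}2\big(\|\varepsilon_t\|_*^2+\|\varepsilon_t'\|_*^2\big)+\langle\varepsilon_t',w_t'-w\rangle.$$

Average over $t$ with $w=(u,v)$. By strong convexity, concavity and Jensen's inequality, the left side is at least

$$\phi_r(u_r,v)-h(u,\bar v_r)+\tfrac a2\|u-u_r\|^2.$$

The first term on the right averages to at most

$$\tfrac\lambda2\|u-u_{r-1}\|^2+\tfrac\lambda{A_r}\big(\|v-v_{r-1}\|^2-\|v-v_r\|^2\big).$$

Write $-\frac1T\sum_t\varepsilon_t'=(\zeta^u,\tau_r\zeta_r)$. Both $\zeta^u$ and $\zeta_r$ are centered, with second moment at most $\sigma^2/(BT)=\lambda\eta\sigma^2/B\le\lambda s$. The last term averages to

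$$\tfrac1T\textstyle\sum_t\langle\varepsilon_t',w_t'-(u_{r-1},v_0)\rangle+\langle\zeta^u,u-u_{r-1}\rangle+\tau_r\langle\zeta_r,v-v_0\rangle.$$

The first summand has mean zero. The second is at most $\frac\lambda2\|u-u_{r-1}\|^2+\|\zeta^u\|^2/(2\lambda)$.

Collect the noise terms that do not involve $(u,v)$ in $X_r$. Then $\mathbb EX_r\le6.5\,\eta\sigma^2/B\le s$. Finally, $\lambda\le a/64$ gives $\lambda\|u-u_{r-1}\|^2\le\frac a{32}(d_r^2+\|u-u_r\|^2)$, which proves (6).

*Proof for Option II.* We use an inexact linear model, as in Devolder et al. (2014). Put

$$l(v)=h(u_r,\underline v)+\langle\nabla_vh(u_r,\underline v),v-\underline v\rangle\ge h(u_r,v)\ge\Phi(v).$$

Applying (2) to $l-\Phi$ gives

$$l(\bar v_r)-\Phi(\bar v_r)\le E:=2e_r+\hat L\tau_r^2\|v_r-v_{r-1}\|^2.$$

Strong convexity of $h(\cdot,\bar v_r)$ now implies

$$\tfrac a4\|u-u_r\|^2\le h(u,\bar v_r)+h(u_r,\bar v_r)-2\Phi(\bar v_r)\le h(u,\bar v_r)-l(\bar v_r)+2E.$$

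Let $\zeta_r=\nabla_vh(u_r,\underline v)-G$, so that $\mathbb E\|\zeta_r\|^2\le\lambda s/2$. Bounding $\phi_r(u_r,v)$ by the linear model gives

$$\phi_r(u_r,v)-h(u,\bar v_r)\le\tau_r\langle G+\zeta_r,v-v_r\rangle+2E-\tfrac a4\|u-u_r\|^2.$$

The update rule and Young's inequality yield

$$\tau_r\langle G,v-v_r\rangle=\tfrac\lambda{A_r}\big(\|v-v_{r-1}\|^2-\|v-v_r\|^2-\|v_r-v_{r-1}\|^2\big),$$

$$\tau_r\langle\zeta_r,v_{r-1}-v_r\rangle\le\tfrac{\lambda\tau_r^2}4\|v_r-v_{r-1}\|^2+\|\zeta_r\|^2/\lambda.$$

The total coefficient of $\|v_r-v_{r-1}\|^2$ is nonpositive, since $2\hat L=\lambda/4$ and $\tau_r^2\le2/A_r$.

Also $a\|u_r-\hat u(\underline v)\|^2\le2e_r$, so $e_r\le Y_r+\frac a{256}d_r^2+\frac{e_r}{128}$. Hence $4e_r\le8Y_r+\frac a{32}d_r^2$. This proves (6) with

$$X_r=8Y_r+\|\zeta_r\|^2/\lambda+\tau_r\langle\zeta_r,v_0-v_{r-1}\rangle,$$

and (5) gives $\mathbb EX_r\le s$. ∎

**Proof of Theorem 2.** Consider one pass. Fix $(u,v)$, and put $u_{R+1}=u$ and $d_{R+1}=\|u-u_R\|$. Inequality (6) holds for all comparison points simultaneously, so we may apply it in round $r$ at $(u_{r+1},v)$. Concavity gives

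$$A_r\phi_r(u_r,v)\ge A_{r-1}h(u_r,\bar v_{r-1})+r\,h(u_r,v).$$

Multiply (6) by $A_r$ and sum. With $\Sigma=\sum_{r=1}^RA_rd_{r+1}^2$ and $Z=\sum_rr\zeta_r$, we obtain

$$A_R[h(\bar u,v)-h(u,\bar v_R)]\le\frac a{32}\sum_{r=1}^RA_rd_r^2-\frac a4\Sigma+2\lambda\|v-v_0\|^2+\frac{\|Z\|^2}{4\lambda}+\sum_rA_rX_r.$$

We have $d_1\le\|u-u_0\|+\sum_{r=1}^Rd_{r+1}$ and $\sum_r1/A_r\le2$. Cauchy–Schwarz therefore gives $d_1^2\le2\|u-u_0\|^2+4\Sigma$. Since $A_{r+1}\le3A_r$,

$$\textstyle\sum_{r=1}^RA_rd_r^2\le d_1^2+3\Sigma\le2\|u-u_0\|^2+7\Sigma.$$

Thus the coefficient of $\Sigma$ is negative. Using $A_R\ge\max\{3,72\lambda/b\}$, we get, for all $z=(u,v)$,

$$h(\bar u,v)-h(u,\bar v_R)\le\tfrac1{36}|z-z_0|^2+X,$$

where $X$ does not depend on $z$ and $\mathbb EX\le\frac54Rs=\frac58\delta$.

Choose $z$ as the best responses to $\bar z=(\bar u,\bar v_R)$. By (4), $|z-z_0|^2\le2|z_0-z_*|^2+4\,\mathrm{Gap}_h(\bar z)$. Rearranging gives

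$$\mathbb E\,\mathrm{Gap}_h(\bar z)\le\tfrac1{16}|z_0-z_*|^2+\delta.$$

In Option I, $R=O(\sqrt{a/b})$ and a round costs $2TB=O(\Lambda/a+\sigma^2/(as))$ calls. A pass therefore costs $O(\Lambda/\sqrt{ab}+\sigma^2/(b\delta))$.

In Option II, strong concavity of $\Phi$ gives $\hat L\ge b$, so $R=O(\sqrt{\hat L/b})$. A pass costs $O\big(R\sqrt{\Lambda/a}+R^2\sigma^2(1/a+1/\hat L)/\delta\big)$.

By (4), each further pass divides the bound on the expected gap by $8$ and adds its tolerance. After $J$ passes, the expected gap is at most $8^{-J}|z_0-z_*|^2+\frac\delta2\sum_{i\ge0}4^{-i}$. The reciprocal tolerances sum to at most $4/\delta$, which gives the stated costs. ∎

## Appendix B. Proof of Theorem 1 and Corollary 3

Here $|z|^2=\rho\|x\|^2+\mu_y\|y\|^2$. Let $z^*(c)=(x^*(c),y^*(c))$ be the saddle point of $f_c$, and define

$$M(c)=\min_x\{P(x)+\rho\|x-c\|^2\}\ge P_*,\qquad G(c)=2\rho(c-x^*(c))=\nabla P(x^*(c)).$$

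**Lemma 7.** *For all $c,c'$:*

1. $\mu(M(c)-P_*)\le\|G(c)\|^2$;
2. $M(c')\le M(c)+\langle G(c),c'-c\rangle+\nu\|c'-c\|^2$;
3. $|z^*(c)-z^*(c')|^2\le4\rho\|c-c'\|^2$.

*Proof.* The PL condition gives $M(c)-P_*\le(\frac1{2\mu}+\frac1{4\rho})\|G(c)\|^2$, which proves part 1.

For part 2, test the minimum defining $M(c')$ at $x^*(c)$ and at $x^*(c)+c'-c$. These choices give the inequality with constants $\rho$ and $L/2$, respectively.

For part 3, add the optimality conditions of the two saddle points. Strong monotonicity gives $|z^*(c)-z^*(c')|^2\le2\rho\langle c-c',x^*(c)-x^*(c')\rangle$. Now apply Cauchy–Schwarz. ∎

**Proof of Theorem 1.** Let $e_k=\mathrm{Gap}_{f_{c_k}}(z_k)$, $G_k=G(c_k)$, and $\widetilde G_k=2\rho(c_k-x_k)$. Then $c_{k+1}=c_k-\widetilde G_k/(2\nu)$, and (4) gives $\|\widetilde G_k-G_k\|^2\le8\rho e_k$. Parts 2 and 3 of Lemma 7 imply

$$M(c_{k+1})\le M(c_k)-\frac{\|G_k\|^2}{4\nu}+2\omega e_k,$$

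$$|z_k-z^*(c_{k+1})|^2\le4e_k+\frac{2\rho}{\nu^2}\|\widetilde G_k\|^2\le36\omega^2e_k+\frac{4\omega}\nu\|G_k\|^2.$$

Define

$$V_k=M(c_k)-P_*+8\omega e_k,\qquad\mathcal D_k=\frac{\|G_k\|^2}{8\nu}+4\omega e_k.$$

Apply Theorem 2 to stage $k+1$ and use $8\omega\theta=1/(32\omega)$. This gives

$$\mathbb EV_{k+1}\le\mathbb EV_k-\mathbb E\mathcal D_k+\gamma\epsilon_{k+1}.\tag{7}$$

By part 1 of Lemma 7, $\mathcal D_k\ge2\gamma V_k$. Hence $\mathbb EV_k\le\epsilon_k$ implies $\mathbb EV_{k+1}\le\epsilon_{k+1}$.

For the first stage, let $\hat y$ maximize $f(x_0,\cdot)$. Inequality (3) and strong concavity give

$$|(x_0,\hat y)-z^*(x_0)|^2\le2(P(x_0)-P_*),\qquad\mu_y\|y_0-\hat y\|^2\le2(P(x_0)-f(z_0)).$$

Thus $|z_0-z^*(x_0)|^2\le4\Delta$. Since $\epsilon_1\ge2\Delta$, we have $\mathbb EV_1\le\frac98\Delta+\gamma\epsilon_1\le\epsilon_1$. By induction, $\mathbb EV_K\le\epsilon$.

Finally, $P(x_K)\le M(c_K)+e_K$ and $P(x_K)-f(z_K)\le e_K$. Hence $\mathcal E(z_K)\le V_K$.

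The costs follow from Theorem 2, the identity $\nu\max\{L,\rho\}=L\rho$, and

$$K=O\Big(\frac\nu\mu\log\frac{2\Delta}\epsilon\Big),\qquad\log\frac1\theta=O(\log2\omega),\qquad\sum_{k\le K}\frac1{\delta_k}\le\frac{8\omega}{\gamma^2\epsilon}=O\Big(\frac{\rho\nu}{\mu^2\epsilon}\Big).\qquad∎$$

**The proximal gap centered at the output.** Write $c=c_K$. For every $x$, strong convexity gives

$$f_c(x,y_K)\ge P(x_K)+\rho\|x_K-c\|^2-2e_K+\tfrac\rho4\|x-x_K\|^2.$$

Also $f_{x_K}(x,y_K)=f_c(x,y_K)-\rho\|x_K-c\|^2+\langle\widetilde G_K,x-x_K\rangle$. The gap of $f_{x_K}$ at $z_K$ is therefore at most $2e_K+\|\widetilde G_K\|^2/\rho\le17\mathcal D_K$. By (7), $\mathbb E\mathcal D_K\le2\epsilon$.

**Proof of Corollary 3.** Summing (7) over the $n$ stages gives $\mathbb E\mathcal D_k\le2\gamma\epsilon$ for the random index $k$.

Let $\hat x$ minimize $f_{c_k}(\cdot,y_k)$, and put $g=\nabla_xf(\hat x,y_k)=2\rho(c_k-\hat x)$. By (4), $\|g-G_k\|^2\le8\rho e_k$, so $\|g\|^2\le16\nu\mathcal D_k$. Moreover,

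$$P(x_k)\le f_{c_k}(\hat x,y_k)+e_k=f(\hat x,y_k)+\|g\|^2/(4\rho)+e_k.$$

Assumption 4 then gives

$$\mathrm{Gap}(z_k)\le e_k+\Big(\frac1{4\rho}+\frac1{2\mu_x}\Big)\|g\|^2\le\Big(5+\frac{8\nu}{\mu_x}\Big)\mathcal D_k.$$

Taking expectations proves the claim. The additional stages have $\epsilon_k\ge\epsilon/3$, so they change the cost bounds by only a constant factor. ∎

## Appendix C. Proof of Theorem 4

Auxiliary notation in this appendix is independent of Appendices A and B.

### C.1 Reduction for Randomized Algorithms

Split the variables into $b$ blocks in $\mathbb R^m$, each entirely primal or entirely dual. Give each block a positive integer *level*. Fix a unit vector $\mathbf e\in\mathbb R^m$. Call a subspace $S\subset\mathbb R^m$ *blind* if the projection of $\mathbf e$ onto $S$ has norm at most $1/2$.

An oracle $\mathcal G(z;\xi)$ with $\xi\in\{0,1\}$ is a *chain* if the following holds for every blind $S$ and every $j\ge0$: when all blocks of $z$ with level above $j$ lie in $S$, all blocks of $\mathcal G(z;\xi)$ with level above $j+\xi$ lie in $S$.

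Let $U=\mathrm{diag}(U_1,\dots,U_b)$ have independent Haar orthogonal blocks. The function $f(U^\top z)$ with oracle $U\mathcal G(U^\top z;\xi)$ has the same problem parameters as $f$. The next lemma combines the rotation method of Carmon et al. (2020) and Arjevani et al. (2023) with a span argument in the spirit of Chewi et al. (2023). It needs no bound on the queries.

**Lemma 8.** *Let $m=17b(N+1)$. Suppose an algorithm makes $N$ calls to a rotated chain and outputs $\hat z$. With probability at least $3/4$, some blind subspace contains every block of $U^\top\hat z$ with level above $\xi_1+\dots+\xi_N$.*

*Proof.* Condition on the algorithm's seed and all $\xi_t$. Treat the output as query $N+1$. In round $t$, first expose the blocks $w_t^k=U_k^\top z_t^k$ one at a time. They determine $g_t=\mathcal G(w_t;\xi_t)$. Then expose the vectors $U_kg_t^k$. Let $K_k$ be the span of the vectors whose images under $U_k$ are currently known.

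Each exposure evaluates $U_k$ or $U_k^\top$ at a vector determined by earlier exposures. By induction, the $U_k$ remain conditionally independent, and each is uniform subject to its known action on $K_k$. In particular, the conditional law of $w_t^k$ is invariant under orthogonal maps that fix $K_k$ pointwise.

Start with $S=\{0\}$. Whenever $K_k\subset S$ just before $w_t^k$ is exposed, replace $S$ by $S+\mathbb Rw_t^k$. By the invariance above, the new direction, if there is one, is uniform on the unit sphere of $S^\perp$.

There are at most $n_0=b(N+1)$ updates. Each increases the expected squared norm of the projection of $\mathbf e$ by at most $1/(m-n_0)$. The final expectation is at most $1/16$. By Markov's inequality, the final $S$, and hence every earlier $S$, is blind with probability at least $3/4$.

On this event, we claim that after round $t$ we have $K_k\subset S$ for all blocks of level above $\xi_1+\dots+\xi_t$. This holds for $t=0$. If it holds for $t$, the next queries in those blocks are added to $S$, and the chain property proves it for $t+1$. In round $N+1$, the required output blocks are added to $S$. ∎

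### C.2 A PL Chain

The construction uses gates as in Carmon et al. (2020), and geometrically decreasing scales as in Yue et al. (2023) and Ou and Wang (2026).

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Let $\psi(t)=2+2\sin\frac{t-1}2$. For integers $T\ge2$ and $J\ge1$, and blocks $p_i,q_i\in\mathbb R^m$, put

$$a_i=(1-1/T)^{(i-1)/2},\quad\Gamma_0=1,\quad\Gamma_i=\chi(\|q_i/a_i-\mathbf e\|^2),\quad\Psi_i=a_i^2\psi(\langle\mathbf e,p_i\rangle/a_i),$$

$$H(p,q)=\sum_{i=1}^{J+T}\Big[\tfrac12\|p_i\|^2+\tfrac12\|p_i-q_i\|^2+\tfrac32a_i^2-\Gamma_{i-1}\Psi_i\Big].$$

If $q_i$ lies in a blind subspace, then $\|q_i/a_i-\mathbf e\|^2\ge3/4$. In that case $\Gamma_i$ and its gradient vanish.

**Lemma 9.** *There is an absolute constant $C_1\ge1$ such that:*

1. *$H$ is $C_1$-smooth, $\min H=0$, and $H(0)\le3T/2$;*
2. *$H\le C_1T\|\nabla H\|^2$ everywhere;*
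3. *if $\Gamma_i=0$ for all $i\ge J$, then $H\ge\frac T2\,4^{-J/T}$.*

*Proof.* Write the $i$th summand as $B_i+\Theta_i$, where $\Theta_i=(1-\Gamma_{i-1})\Psi_i$.

Since $|\psi''|\le1/2$, the Hessian of $B_i$ in $(p_i,q_i)$ is bounded and is at least $\left(\begin{smallmatrix}3/2&-1\\-1&1\end{smallmatrix}\right)\otimes I\succeq I/5$. Both $B_i$ and its gradient vanish at $p_i=q_i=a_i\mathbf e$. Thus $0\le B_i\le\frac52\|\nabla B_i\|^2$.

The functions $\Theta_i$ depend on disjoint sets of variables. Since $a_i\le a_{i-1}$, they satisfy

$$0\le\Theta_i\le4a_i^2,\qquad\|\nabla\Theta_i\|=O(a_i),\qquad\|\nabla^2\Theta_i\|=O(1).$$

They all vanish when every $q_i=a_i\mathbf e$. Together with $\sum_ia_i^2\le T$, these facts prove part 1.

For part 2, let $j$ be the first index with $\|q_j-a_j\mathbf e\|>a_j/2$. If there is none, all $\Theta_i$ and their gradients vanish, so $H\le\frac52\|\nabla H\|^2$. Otherwise they vanish for $i\le j$, and

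$$H\le5\|\nabla H\|^2+O\Big(\sum_{i>j}a_i^2\Big)\le5\|\nabla H\|^2+O(Ta_j^2).$$

Let $r=(p_j-a_j\mathbf e,\,q_j-a_j\mathbf e)$. If $\Theta_{j+1}$ is present, its gradient in $q_j$ is a nonnegative multiple of $q_j-a_j\mathbf e$. Therefore $\langle\nabla_{(p_j,q_j)}H,r\rangle\ge\|r\|^2/5$, and $\|\nabla H\|\ge a_j/10$. This proves part 2.

In part 3, every summand is nonnegative, and those with $i>J$ are at least $\frac32a_i^2$. Sum the geometric series and use $1/4\le(1-1/T)^T\le1/2$. ∎

Set $c=1/(4C_1+14)$. A prime on $\ell,\bar L,\rho,\nu$ denotes multiplication by $c$. For a scale $E>0$ chosen below, let

$$T=\Big\lfloor\frac{\nu'}{12C_1\mu}\Big\rfloor,\qquad\widetilde H(\cdot)=E\,H\big(\sqrt{\nu'/E}\;\cdot\,\big).$$

Take $C_0$ large enough that $T\ge2$, $\ell'\ge4\mu_y$, and $\Delta\ge144\epsilon$. Then $\widetilde H$ is $C_1\nu'$-smooth, $C_1\nu'\le\nu/4$, and

$$\widetilde H\le\|\nabla\widetilde H\|^2/(12\mu).\tag{8}$$

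### C.3 The Noiseless Term

We replace each coupling $-\nu'\langle p_i,q_i\rangle$ in $\widetilde H$ by a quadratic path. The path combines the dual chains of Li et al. (2021) and Zhang et al. (2021) with a bilinear chain of the type used by Ouyang and Xu (2021).

**The path.** Put

$$\lambda=\ell'\bar L/\nu,\qquad\alpha=\sqrt{\ell'(\bar L'-\nu')},\qquad n=1+\big\lfloor\sqrt{\lambda/\mu_y}\,\log(2\rho/\nu)\big\rfloor\ge2.$$

Note that $\alpha>0$ implies $\nu=\rho$. Let $D$ be the $(n-1)\times n$ difference matrix, so $\|D\|\le2$. Let $A=\mu_yI+\lambda D^\top D$, $g_0=(A^{-1})_{11}=(A^{-1})_{nn}$, and $g_1=(A^{-1})_{1n}$.

Define $\vartheta>0$ by $2\cosh\vartheta=2+\mu_y/\lambda$, so that $\vartheta\le\sqrt{\mu_y/\lambda}$. The vector with entries $\cosh((n-t+\frac12)\vartheta)$, $t=1,\dots,n$, is annihilated by rows $2,\dots,n$ of $A$. It is therefore a positive multiple of the first column of $A^{-1}$. Hence

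$$1\le g_0/g_1\le e^{(n-1)\vartheta}\le2\rho/\nu.$$

Set $\beta=\sqrt{\nu'/g_1}$. Then $\beta^2g_0\le2\rho'$. Since $g_0\ge1/A_{11}\ge1/(2\lambda)$ and $\rho\bar L/\nu\le\ell$, we also have $\beta\le2\ell'$.

For $w\in(\mathbb R^m)^{n-1}$ and $y\in(\mathbb R^m)^n$, with matrices acting blockwise, define $\mathbf b=\beta(p,0,\dots,0,-q)$ and

$$W(p,q,w,y)=\langle\mathbf b,y\rangle+\tfrac{\nu'}2\|w\|^2+\alpha\langle w,Dy\rangle-\tfrac{\ell'}2\|Dy\|^2-\tfrac{\mu_y}2\|y\|^2.$$

This function is SCSC in $(w,y)$, and $\ell'+\alpha^2/\nu'=\lambda$. Eliminating $w$ first gives

$$Q(p,q):=\min_w\max_yW=\tfrac12\langle\mathbf b,A^{-1}\mathbf b\rangle=\tfrac{\beta^2g_0}2\|(p,q)\|^2-\nu'\langle p,q\rangle.$$

In particular, $0\le Q\le2\rho'\|(p,q)\|^2$.

**The instance.** With primal variable $x=(p,q,w)$, let

$$f(x,y)=\widetilde H(p,q)+\sum_{i=1}^{J+T}\big[W(p_i,q_i,w^i,y^i)-Q(p_i,q_i)\big].$$

The direct couplings between $p_i$ and $q_i$ cancel.

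*Assumption 1.* The function is $\mu_y$-strongly concave. Its weak convexity parameter is at most $C_1\nu'+4\rho'\le\rho$. Its smoothness is at most

$$C_1\nu'+4\rho'+\beta+\nu'+2\alpha+4\ell'+\mu_y\le(C_1+14)\ell'\le\ell.$$

*The PL condition.* We have $P=\widetilde H+\sum_i\mathcal R(p_i,q_i,w^i)$, where

$$\mathcal R=\max_yW-Q=\tfrac12\langle w-w^*,\mathsf M(w-w^*)\rangle.$$

Here $\mathsf M\succeq\nu'I$, and $w^*$ is linear in $(p,q)$. Thus $P\ge\widetilde H$, and $P$ attains its minimum $0$.

If $\alpha=0$, then $w^*=0$. Otherwise $\nu=\rho$ and $\frac{\nu'}2\|w^*\|^2=W(p,q,w^*,0)\le Q$. In both cases the linear map $w^*$ has norm at most $2$. Therefore

$$\|\nabla\widetilde H\|\le\|\nabla_{p,q}P\|+2\|\nabla_wP\|\le\sqrt5\,\|\nabla P\|,\qquad\sum_i\mathcal R\le\frac{\|\nabla_wP\|^2}{2\nu'}.$$

With (8) and $\nu'\ge6\mu$, these give $P\le\|\nabla P\|^2/(2\mu)$.

*Smoothness of $P$.* If $\alpha=0$, then $\mathcal R=\frac{\nu'}2\|w\|^2$. Otherwise put $A_0=\mu_yI+\ell'D^\top D$. We have $A_0\succeq(\nu/\bar L)A$, $DA_0^{-1}D^\top\preceq I/\ell'$, and $\nu=\rho$. Hence

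$$0\le\mathcal R\le\max_yW\le\tfrac{\nu'}2\|w\|^2+\langle\mathbf b,A_0^{-1}\mathbf b\rangle+\tfrac{\alpha^2}{\ell'}\|w\|^2\le4\bar L'\|(p,q,w)\|^2.$$

Since $\mathcal R$ is a quadratic form, in both cases $P$ has smoothness at most $C_1\nu'+8\bar L'\le L$.

**Hardness.** Choose $E=2\Delta/(3T)$ and $J=\lfloor T\log_4(\Delta/(12\epsilon))\rfloor$. Then $\mathcal E(0,0)=\widetilde H(0)\le\Delta$.

Give $y_t^i$ and $w_t^i$ level $(i-1)n+t$. Give $p_i$ level $(i-1)n+1$ and $q_i$ level $in$. The quadratic terms contribute scalar combinations of blocks at equal or adjacent levels to the gradient. For a blind $S$, the remaining gradient term in $p_i$ ($i\ge2$) vanishes if $q_{i-1}\in S$, and the one in $q_i$ vanishes if $q_i\in S$. Thus the exact gradient is a chain with $\xi\equiv1$.

If $N<Jn$, Lemmas 8 and 9 show that, with probability at least $3/4$, the output on the rotated instance has objective gap at least $\frac\Delta3\,4^{-J/T}\ge4\epsilon$. Some fixed rotation therefore gives expected gap at least $3\epsilon$. Finally, $Jn=\Omega(N_0)$.

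### C.4 The Noise Term

Now take $J=T$ and $E=32\epsilon/T$, and give $p_i,q_i$ level $i$. We use the Bernoulli oracle of Arjevani et al. (2023). At a query, let $i^*$ be the largest index with $\Gamma_{i^*-1}\ne0$. For $\xi\sim\mathrm{Bernoulli}(\pi)$, return

$$\nabla H-(\xi/\pi-1)\,\Gamma_{i^*-1}\nabla\Psi_{i^*}.$$

This estimate is unbiased, with variance at most $(1-\pi)/\pi$. The corresponding oracle for $\widetilde H$ has variance at most $E\nu'(1-\pi)/\pi$.

It is also a chain. Suppose all query blocks above level $j$ lie in a blind $S$. The only gradient term above level $j$ that can leave $S$ is $-\Gamma_j\nabla\Psi_{j+1}$. If this term is nonzero, then $i^*=j+1$, and the oracle deletes it when $\xi=0$.

We use two instances. In both, $x$ and $y$ have the block structure and levels of $(p,q)$, and the added quadratic is differentiated exactly. Both oracles are therefore chains.

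**Primal noise.** Take $f(x,y)=\widetilde H(x)-\frac{\mu_y}2\|y\|^2$. Assumptions 1 and 2 are immediate, and $\mathcal E(0,0)\le48\epsilon$. Set $s=1$.

**Dual noise.** We use the quadratic lifting of Zhang, Wu and Yang (2026) and check that it preserves the PL condition. With $s=2\sqrt{\mu_y/\rho}$, take

$$f(x,y)=\widetilde H(sy)-\tfrac\rho4\|sy-x\|^2.$$

This function is $\rho$-weakly convex in $x$ and strongly concave with modulus $s^2\rho/4=\mu_y$. Its smoothness is at most $\rho/2+3\mu_y\le\ell$.

Let $v(x)$ maximize $\widetilde H(v)-\frac\rho4\|v-x\|^2$. Then $x=v-\frac2\rho\nabla\widetilde H(v)$, so $v(\cdot)$ is $2$-Lipschitz. Moreover,

$$\nabla P(x)=\nabla\widetilde H(v(x)),\qquad\widetilde H(x)\le P(x)\le\widetilde H(v(x)).$$

At the minimizer of $\widetilde H$ we have $v(x)=x$, so $P$ attains its minimum $0$. It is $L$-smooth because $2C_1\nu'\le L$, and it is $\mu$-PL by (8). Inequality (2) gives $P(0)\le2\widetilde H(0)$. Hence $\mathcal E(0,0)\le3\widetilde H(0)\le144\epsilon\le\Delta$.

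**Hardness.** In either instance, Assumption 3 holds with

$$1/\pi=1+\sigma^2/(s^2E\nu').$$

If $N\le T/(4\pi)$, Markov's inequality gives $\xi_1+\dots+\xi_N<T$ with probability at least $3/4$. By Lemmas 8 and 9 and $P\ge\widetilde H$, the output has objective gap at least $ET/8=4\epsilon$ with probability at least $1/2$. Some fixed rotation therefore gives expected gap at least $2\epsilon$. The threshold satisfies

$$\frac T{4\pi}\ge\frac{T^2\sigma^2}{128\,s^2\nu'\epsilon}=\Omega\Big(\frac{\nu\sigma^2}{s^2\mu^2\epsilon}\Big).$$

Taking the harder of $s^2=1$ and $s^2=4\mu_y/\rho$ gives $\Omega(N_\sigma)$. Together with Section C.3 and $\max\{N_0,N_\sigma\}\ge(N_0+N_\sigma)/2$, this proves Theorem 4. ∎
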